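# PAC-Bayesian Bounds Meet Bayesian Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian posterior minimizes a PAC-Bayesian bound, but general versions of this bound carry a constant that no amount of data removes. We determine which priors need this constant. For bounded losses and for losses with sub-gamma increments, the optimal remainder is controlled, from above and below, by the Gaussian width of a sample drawn from the prior. It vanishes if and only if the prior satisfies a sieve condition of the kind used in Bayesian nonparametrics. It is not controlled by prior-averaged tails of the loss, which disproves two bounds of Germain et al. (2016). In regression, the same width gives each prior a critical likelihood variance, exact in the high-noise limit, that separates consistency from inconsistency.

## 1 Introduction

PAC-Bayesian theory [6, 19] bounds the risk of a randomized predictor using its training loss and its divergence from a prior. Germain, Bach, Lacoste and Lacoste-Julien [9] showed that, under the negative log-likelihood loss, one such bound is minimized by the Bayesian posterior, and that its minimum is a function of the marginal likelihood. They also noted a drawback. The bound contains a constant $s^2/2$ that persists as the sample grows, and the usual remedy, a higher temperature, changes the minimizer. Their constant depends on the prior, which raises a question: *for which priors does the Bayesian posterior minimize a convergent bound, and what is the right constant for the others?* Earlier work, discussed in Appendix A.1, gives sufficient conditions and specially built bad priors. We know of no characterization for an arbitrary given prior.

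We answer this question by estimating the smallest valid remainder, for every prior and sample size (Section 3). The main tool is a Gaussian comparison whose error is a change of scale rather than an additive term. We deduce the correct variance factor of a prior, and show that it is zero exactly under a sieve condition (Section 4). We then transfer these results to the marginal likelihood (Section 5) and to posterior consistency in regression (Section 6).

## 2 PAC-Bayesian Theory

Let $z_1,\dots,z_n$ be i.i.d. examples $z=(x,y)$ from a distribution $\mathcal D$, with $L^2(\mathcal D)$ separable. The loss $\ell(f,z)$ is jointly measurable, and square integrable for each predictor $f\in\mathcal F$. We write $L(f)$ for its expectation and $\hat L(f)$ for its sample mean. Given a prior $\pi$, the Donsker–Varadhan formula reads

$$\widehat\Psi(\lambda,n):=\ln \mathbf E_{f\sim\pi}\,e^{\lambda(L(f)-\hat L(f))}=\sup_\rho\big\{\lambda\,\mathbf E_\rho(L-\hat L)-\mathrm{KL}(\rho\|\pi)\big\}.$$

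The regression bounds of [9] start from the following consequence.

**Theorem 1** (Alquier et al. [1]). *Given $\lambda>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\forall\rho:\quad \mathbf E_\rho L\le \mathbf E_\rho\hat L+\tfrac1\lambda\Big[\mathrm{KL}(\rho\|\pi)+\ln\tfrac1\delta+\ln\mathbf E\,e^{\widehat\Psi(\lambda,n)}\Big].$$

The last term depends only on the law of each predictor's loss, so it cannot tell whether different predictors resemble each other. We study $\widehat\Psi$ itself. At $\lambda=n$, the inequality

$$\forall\rho:\quad \mathbf E_\rho L\le \mathbf E_\rho\hat L+\tfrac1n\mathrm{KL}(\rho\|\pi)+\Delta \tag{1}$$

holds exactly when $\Delta$ is at least the *remainder* $\Delta_n(\pi):=\widehat\Psi(n,n)/n$. For the negative log-likelihood loss, the right side of (1) is minimized by the Bayesian posterior $\rho^*$. The minimum is $-\frac1n\ln Z+\Delta$, where $Z=\mathbf E_\pi e^{-n\hat L}$ is the marginal likelihood.

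**The loss family.** Put $V_f(z)=L(f)-\ell(f,z)$ and $d(f,f')=\|V_f-V_{f'}\|_{L^2(\mathcal D)}$. We assume throughout that, for some $K\ge1$, every increment $W=V_f-V_{f'}$ satisfies

$$\mathbf E\big[W^2e^{|W|}\big]\le K\,\mathbf E W^2. \tag{2}$$

Losses in $[a,b]$ satisfy (2) with $K=e^{2(b-a)}$. The sub-gamma moment conditions $\mathbf E|W|^k\le\frac{k!}2c^{k-2}\mathbf EW^2$ for $k\ge3$, with $c<1$, give $K=(1-c)^{-3}$.

Jensen's inequality under the weight $W^2/\mathbf EW^2$ has two consequences. First, $d(f,f')\le \mathbf E|W|^3/\mathbf EW^2\le\ln K$. Second, for $\eta\le1$, the loss $\eta\ell$ satisfies (2) with constant $K^\eta$.

## 3 Bridging the Remainder and the Prior

Let $(G_f)$ be a jointly measurable centered Gaussian process with the same covariance as $(V_f)$. Draw $f_1,f_2,\dots$ i.i.d. from $\pi$, independently of $G$, and define

$$w_N=\mathbf E\max_{j\le N}G_{f_j},\qquad \omega(\beta)=\sup_{N\ge1}\,\{\beta w_N-\ln N\}.$$

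In the central limit approximation, $w_N/\sqrt n$ is the amount by which the luckiest of $N$ prior draws overfits. Since $0\le w_N\le(\ln K)\sqrt{2\ln N}$, the function $\omega$ is finite, nonnegative and nondecreasing.

**Theorem 2.** *Given a loss satisfying (2), a prior $\pi$, a real number $0<\lambda\le n$ and $\varepsilon>0$, let $\kappa=K^{\lambda/n}$. Then*

$$\omega\Big(\frac{\lambda}{\kappa^{3}\sqrt n}\Big)\ \le\ \mathbf E\,\widehat\Psi(\lambda,n)\ \le\ \omega\Big(\frac{(1+\varepsilon)\kappa^{6}\lambda}{\sqrt n}\Big)+C_\varepsilon\Big(1+\frac{\kappa^6\lambda\ln K}{\sqrt n}\Big),$$

*where $C_\varepsilon$ depends only on $\varepsilon$. Moreover, $\operatorname{Var}\Delta_n=O(1/n)$, and $\Delta_n-\mathbf E\Delta_n\to0$ almost surely.*

The proof is in Appendix A.2. At the Bayesian temperature, the theorem says that the best remainder in (1) is

$$\sup_{N\ge1}\Big\{\frac{c\,w_N}{\sqrt n}-\frac{\ln N}n\Big\}+O_P\big(n^{-1/2}\big),$$

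for some $c$ between $K^{-3}$ and $(1+\varepsilon)K^6$. For example, if $w_N\asymp(\ln N)^\gamma$ with $0<\gamma\le\frac12$, then $\mathbf E\Delta_n\asymp n^{-(1-2\gamma)/(2-2\gamma)}$. For losses in $[a,b]$, McDiarmid's inequality turns both sides into PAC statements, because $|\Delta_n-\mathbf E\Delta_n|\le(b-a)\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta$.

The factors involving $\kappa$ tend to one when $\lambda=o(n)$. Their exponents are not optimized, but some power of $K$ is necessary at $\lambda=n$. To see this, take a uniform prior on $M$ predictors with independent losses, each equal to $-\ln K$ with probability $p$ and to $0$ otherwise. As $M\to\infty$, $\mathbf E\Delta_n$ tends to $\ln\mathbf Ee^{V}$, which is asymptotic to $p(K-1-\ln K)$ as $p\to0$. On the other hand, $\omega(\beta)\le\frac12\beta^2p\ln^2K$.

## 4 Convergent PAC-Bayesian Bounds

**The variance factor of a prior.** Define the *gap* and the *variance factor* of $\pi$ by

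$$\Gamma(\pi)=\limsup_{n\to\infty}\mathbf E\Delta_n(\pi),\qquad s_*^2(\pi)=\limsup_{N\to\infty}\frac{w_N^2}{2\ln N}.$$

**Corollary 3.** *Almost surely $\limsup_n\Delta_n=\Gamma(\pi)$, and*

$$\tfrac12K^{-6}s_*^2(\pi)\ \le\ \Gamma(\pi)\ \le\ \tfrac12K^{12}s_*^2(\pi).$$

*Proof.* If $w_N\le s\sqrt{2\ln N}+C$ for all $N$, then $\omega(\beta)\le\beta^2s^2/2+C\beta$. If $w_N\ge s\sqrt{2\ln N}$ with $s>0$, then $\omega(\beta)\ge\beta^2s^2/2$ at $\beta=\sqrt{2\ln N}/s$. Hence $\limsup_{\beta\to\infty}\omega(\beta)/\beta^2=s_*^2/2$. By monotonicity, the same holds along $\beta=c\sqrt n$. Apply Theorem 2 and let $\varepsilon\to0$. ∎

Applied to the loss $\eta\ell$, the corollary shows that the bound with $\lambda=\eta n$ has optimal limiting remainder $\frac12\eta s_*^2\,(1+O(\eta))$ as $\eta\to0$. So $s_*^2$ is the exact coefficient at high temperature.

**Sieves.** Let $T_r(m)$ be the infimum of the prior mass left outside a union of at most $m$ closed $d$-balls of radius $r$. We call $\pi$ *sieved* if

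$$m^C\,T_r(m)\to0\quad\text{as }m\to\infty,\qquad\text{for all } r,C>0.$$

Equivalently, for all $r,\alpha,C>0$ and all large $n$, some $e^{\alpha n}$ balls of radius $r$ carry all but $e^{-Cn}$ of the mass. This is the classical sieve condition [3, 10], required for every choice of its constants.

**Theorem 4.** *Given a loss satisfying (2) and a prior $\pi$, the following are equivalent.*

*(a) There is a deterministic sequence $r_n\to0$ such that (1) holds with $\Delta=r_n$, with probability tending to one.*

*(b) $s_*(\pi)=0$.*

*(c) The prior $\pi$ is sieved.*

*Proof.* By Theorem 2, (a) means that $\Gamma(\pi)=0$. By Corollary 3, this is equivalent to (b).

Assume (c), and fix $r,\alpha>0$. Some $m=\lceil N^\alpha\rceil$ balls of radius $r$ miss a mass $o(1/N)$, so they contain all $N$ draws with probability $1-o(1)$. On this event, split each $G_{f_j}$ into the value at a center and an increment of variance at most $r^2$. The expected maximum given the draws is then at most $(\ln K)\sqrt{2\ln m}+r\sqrt{2\ln N}$. Off this event, it is at most $(\ln K)\sqrt{2\ln N}$. Thus $s_*\le\sqrt\alpha\ln K+r$, and (b) follows.

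If (c) fails, there are $r,C>0$ such that $T_r(m)\ge m^{-C}$ for infinitely many $m$. Scan the draws in order, keeping each one that is farther than $r$ from all those already kept. Until $m$ are kept, each draw is kept with conditional probability at least $m^{-C}$. By Markov's inequality, $N=\lceil2m^{C+1}\rceil$ draws contain $m$ such points with probability at least $\frac12$. Sudakov's inequality (recalled in Appendix A.2) gives $w_N\ge\frac12c_0r\sqrt{\ln m}$. Since $\ln N\sim(C+1)\ln m$, we get $s_*>0$. ∎

**Power-law priors.** Suppose that $V_1,V_2,\dots$ are orthogonal with common variance $s_0^2$, and that $\pi(j)\asymp j^{-p}$ with $p>1$. The number of distinct predictors among $N$ draws has mean of order $\sum_j\min(1,Nj^{-p})\asymp N^{1/p}$. Its variance is at most its mean, since the occupancy indicators are negatively correlated. The expected maximum of $m$ independent standard Gaussians is asymptotic to $\sqrt{2\ln m}$, so

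$$s_*^2=s_0^2/p. \tag{3}$$

Adding one more predictor changes the expected maxima by $O(1)$ and leaves (3) unchanged.

**Prior-averaged tails.** Corollary 4 of [9] asserts that (1) holds with $\Delta=\frac12s^2+\frac1n\ln\frac1\delta$, with probability at least $1-\delta$, whenever

$$\ln\mathbf E_{f\sim\pi}\mathbf E_z\,e^{tV_f(z)}\le t^2s^2/2\quad\text{for all } t\in\mathbb R. \tag{4}$$

Their Corollary 5 is the sub-gamma version. Morningstar et al. [20] observed that the proofs are incorrect. We now show that the statements are false.

Let $y,x_1,x_2,\dots$ be independent uniform signs. For $j\ge1$, predictor $j$ has likelihood $e^{yx_j}/(2\cosh1)$. Predictor $0$ gives each sign probability $1/(2\cosh1)$, and puts the rest on a label that never occurs. All predictors have the same risk, and $V_0=0$, $V_j=yx_j$. Take

$$\pi(0)=1-\varepsilon,\qquad \pi(j)=\frac{\varepsilon}{j(j+1)}.$$

Here $K=e^2$, so (3) and Corollary 3 give $\Gamma(\pi)\ge e^{-12}/4$ for every $\varepsilon\in(0,1)$.

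The left side of (4) is $\ln(1-\varepsilon+\varepsilon\cosh t)\le\min\{|t|,\varepsilon(\cosh t-1)\}$. Given any $s>0$, use the first bound for $|t|\ge2/s^2$ and the second otherwise. This proves (4) for small $\varepsilon$, and (4) implies the sub-gamma assumption with scale $c=\frac12$. For small $s$, both corollaries therefore fail with probability tending to one along a subsequence. Since the risk is constant, $\Delta_n=\mathbf E_{\rho^*}L+\frac1n\ln Z$, so they fail at the Bayesian posterior itself.

## 5 Analysis of Model Selection

Inequality (1) concerns all posteriors, whereas Bayesian model selection uses only marginal likelihoods. The same constant governs both. Call a measurable set $A$ with $\pi(A)>0$ a *submodel*. Let $\pi_A=\pi(\cdot\,|A)$, with marginal likelihood $Z_A$ and posterior $\rho_A^*$.

**Corollary 5.** *Assume that $L$ is bounded. For every submodel $A$, almost surely,*

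$$\limsup_{n\to\infty}\Big[\mathbf E_{\rho_A^*}L+\tfrac1n\ln Z_A\Big]\le\Gamma(\pi),$$

*and no smaller constant works for all submodels. Hence $-\frac1n\ln Z_A$ is an asymptotically valid risk bound in every submodel if and only if $\pi$ is sieved.*

*Proof.* Since $e^{n\Delta_n(\pi)}$ is linear in $\pi$, finite mixtures with positive weights satisfy

$$\Gamma\Big(\sum_iq_i\pi_i\Big)=\max_i\Gamma(\pi_i). \tag{5}$$

In particular, $\Gamma(\pi_A)\le\Gamma(\pi)$. The identity $e^{n\Delta_n(\pi_A)}=Z_A\,\mathbf E_{\rho_A^*}e^{nL}$ gives

$$\mathbf E_{\rho_A^*}L+\tfrac1n\ln Z_A\ \le\ \Delta_n(\pi_A)\ \le\ \sup_AL+\tfrac1n\ln Z_A.$$

The first inequality proves the bound. For sharpness, partition $\mathcal F$ into finitely many sets on which $L$ varies by at most $\varepsilon$. By (5), one of them has $\Gamma(\pi_A)=\Gamma(\pi)$. By the second inequality, its limit superior is at least $\Gamma(\pi)-\varepsilon$. ∎

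**Hierarchical Bayes.** By (5), an average of finitely many models inherits the largest of their gaps, however small the weight of that model. With infinitely many models, the average can have a positive gap even though each model has none. Corollary 7 identifies the hyperpriors for which this happens in a nested family.

## 6 Regression

**The model.** Let $y=f^*(x)+\tau\xi$, where $\tau>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The predictors and $f^*$ take values in $[-1,1]$. The likelihood is $\mathcal N(y\,|\,f(x),\sigma^2)$, where $\sigma$ may differ from $\tau$. Choosing $\sigma$ is the same as choosing a learning rate.

Let $B_r$ be the closed ball of radius $r$ around $f^*$ in the $L^2$ norm $\|\cdot\|$ of the input distribution. We assume $\pi(B_r)>0$ for all $r>0$, and write $\pi_r=\pi(\cdot\,|B_r)$. Let $s_2^2$ be defined like $s_*^2$, but with the Gaussian process of covariance $\mathbf E f(x)f'(x)$. Set

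$$\vartheta=\sup_{r>0}\frac{s_2^2(\pi_r)}{r^2}.$$

The Gaussian maximal inequality gives $\vartheta\in[0,1]$. This number depends on neither $\sigma$ nor $\tau$.

We call the posterior *consistent* if $\mathbf E_{\rho^*}\|f-f^*\|^2\to0$ almost surely. We call it *inconsistent* if, for some $r>0$, $\rho^*(B_r)\to0$ almost surely along a deterministic subsequence.

**Theorem 6.** *Given $\varepsilon>0$, there is a $\tau_0$, depending only on $\varepsilon$, such that for all $\tau\ge\tau_0$ the posterior is*

$$\text{consistent if }\ \sigma^2\ge(\vartheta+\varepsilon)\tau^2,\qquad\text{inconsistent if }\ \sigma^2\le(\vartheta-\varepsilon)\tau^2.$$

*Moreover, for any fixed $\sigma$, the posterior is consistent for every $\tau$ if and only if $\pi$ is sieved for the norm $\|\cdot\|$.*

The proof is in Appendix A.3. Guarantees that use only the prior mass near $f^*$ apply when $\sigma^2>\tau^2$ [12], which corresponds to the extreme value $\vartheta=1$. Theorem 6 gives the threshold of each individual prior.

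**An unknown frequency.** Take the target of the experiment in [9], namely $f^*(x)=\sin x$ with $x$ uniform on $[0,2\pi]$. Use the predictors $\sin(jx)$, with $\pi(j)\asymp j^{-p}$. They are orthogonal with squared norm $\frac12$, and at mutual distance $1$. Equation (3) gives $\vartheta=1/(2p)$. For $\pi(j)=1/(j(j+1))$, the high-noise transition thus occurs when the noise variance is underestimated by a factor of four.

**An unknown dimension.** Let $x_1,x_2,\dots$ be independent standard Gaussians. Draw a dimension $k$ from a hyperprior $\pi_0$, draw $\mathbf w\sim\mathcal N(0,\sigma_\pi^2I_k)$, and predict with $f_{\mathbf w}(x)=\tanh\big(\sum_{i\le k}\mathbf w_ix_i\big)$.

**Corollary 7.** *Given $\sigma>0$ and $f^*$ in the support of this prior, the posterior is consistent at every noise level if and only if $\pi_0(k)^{1/k}\to0$. At any fixed $\sigma$ and $\tau$, the same condition is equivalent to $\Gamma(\pi)=0$.*

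The proof is in Appendix A.4. Every Poisson hyperprior meets the condition. No nondegenerate geometric hyperprior does, however fast it decays.

## 7 Conclusion

Under condition (2), the bound minimized by the Bayesian posterior can be made convergent exactly when the prior is sieved. Otherwise, its gap is set by the width of large samples from the prior, which prior-averaged tails do not control.

Our estimates at the Bayesian temperature match up to powers of $K$, and the regression threshold is sharp in the high-noise limit. Unbounded regression functions are not covered. For them, (1) must itself be localized. In the Gaussian linear example of [9] in dimension one, with the squared loss, $\Delta_n=\infty$ whenever $n\mathbf Ex^2-\sum_ix_i^2>1/(2\sigma_\pi^2)$, and the probability of this event tends to $\frac12$.

## A Supplementary Material

### A.1 Related Work

**Shalaeva et al. (2020) [23]; Morningstar et al. (2022) [20].** The first paper obtains convergent bounds for linear regression by changing the temperature. The second repairs the sub-Gaussian bound of [9] by assuming sub-Gaussianity for every predictor, and the constant remains at $\lambda=n$.

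**Barron et al. (1999) [3]; Ghosal et al. (1999) [10].** These works use sieves as sufficient conditions for posterior consistency. Misspecified versions appear in [16, 21], and the sufficiency of sieves in our results is in the same spirit. Xing and Ranneby [24] characterize exponential consistency in well-specified models. Our contribution is the necessity of the sieve condition for an arbitrary fixed prior, in the senses of Theorems 4 and 6, together with the size of the gap when it fails.

**Grünwald and Langford (2007) [11]; Zhu et al. (2026) [25].** These papers construct priors on which Bayesian and PAC-Bayesian classifiers overfit. The latter finds the exact worst case of a PAC-Bayesian rule over priors and distributions. Grünwald and van Ommen [13] demonstrate inconsistency in regression experimentally. Worst-case results do not decide whether a given prior overfits.

**Carmona and Hu (2006) [5]; Chatterjee (2005) [7].** We borrow from these works the use of Lindeberg's replacement method for free energies. The usual additive error is of order $\lambda^3/n^2$, which at $\lambda=n$ is as large as the quantity to be estimated. Lemma 9 has no additive error. Its one-step estimate is related to variance bounds on the mixability gap in online learning [22].

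**Audibert and Bousquet (2007) [2]; Liu (2023) [18]; Chu and Raginsky (2025) [8].** The first paper brings metric information into PAC-Bayesian upper bounds through chaining. The other two study Gaussian soft maxima, including Sudakov-type lower bounds, and are the closest relatives of Lemma 10. The idea of replacing a prior integral by a search through prior draws, with a logarithmic charge for the index, comes from channel simulation [14, 17].

### A.2 Proof of Theorem 2

We use Gaussian concentration, the Efron–Stein inequality, and the following standard facts about the maximum of $N$ centered jointly Gaussian variables [4].

- If their variances are at most $s^2$, the maximum has mean at most $s\sqrt{2\ln N}$ and variance at most $s^2$.
- If their mutual $L^2$ distances are at least $r$, its mean is at least $c_0r\sqrt{\ln N}$, with $c_0>0$ universal (Sudakov).
- Its mean does not decrease when all mutual distances increase (Sudakov–Fernique).

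For a probability $\mu$ on $\mathcal F$ and a centered random field $X$ with bounded variances, put

$$J_\mu(X)=\mathbf E\ln\mathbf E_{f\sim\mu}e^{X_f},\qquad v_\mu(X)=\tfrac12\,\mathbf E_{f,f'\sim\mu}\mathbf E(X_f-X_{f'})^2.$$

Jensen's inequality gives

$$J_\mu(\alpha X)\ge\alpha J_\mu(X)\qquad(\alpha\ge1). \tag{6}$$

**Lemma 8.** *If the increments of $X$ satisfy (2), then $v_\mu(X)/(2K^2)\le J_\mu(X)\le Kv_\mu(X)/2$.*

*Proof.* Let $v=v_\mu(X)$, $U_f=X_f-\mathbf E_\mu X$ and $h(u)=e^u-1-u$. Then

$$\mathbf E\mathbf E_\mu U^2=v,\qquad J_\mu(X)=\mathbf E\ln\big(1+\mathbf E_\mu h(U)\big).$$

The function $g(u)=u^2(e^{|u|}-1)$ is convex, and $U_f=\mathbf E_{f'\sim\mu}(X_f-X_{f'})$. So (2) gives $\mathbf E\mathbf E_\mu g(U)\le2(K-1)v$. Comparing power series, $h(u)\le u^2/2+g(u)/6$. Therefore

$$J_\mu(X)\le\mathbf E\mathbf E_\mu h(U)\le Kv/2. \tag{7}$$

For the lower bound, let $\tilde h(u)=\min\{h(u),u^2/2\}$. It is nonnegative and at least $u^2/2-|u|^3/6$. Using $\ln(1+y)\ge y-y^2/2$ at $y=\mathbf E_\mu\tilde h(U)$, we get

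$$\ln\big(1+\mathbf E_\mu h(U)\big)\ \ge\ \mathbf E_\mu\Big[\frac{U^2}2-\frac{|U|^3}6-\frac{U^4}8\Big]\ \ge\ \mathbf E_\mu\Big[\frac{U^2}2-\frac{g(U)}4\Big].$$

Apply this to $X/K$. Since $g(u/K)\le g(u)/K^3$,

$$J_\mu(X/K)\ge\frac v{2K^2}-\frac{(K-1)v}{2K^3}=\frac v{2K^3}.$$

Equation (6) with $\alpha=K$ finishes the proof. ∎

Write $\phi(\beta)=J_\pi(\beta G)$.

**Lemma 9.** *We have $\phi(K^{-3}\sqrt n)\le\mathbf E\widehat\Psi(n,n)\le\phi(K^6\sqrt n)$.*

*Proof.* An increment of $G/K$ has the law of $t\xi$, with $\xi$ standard Gaussian and $0\le t\le(\ln K)/K\le1/e$. Under the weight $\xi^2$, the variable $|\xi|$ has the law of the norm of a standard Gaussian vector in $\mathbb R^3$. Gaussian concentration thus gives

$$\mathbf E\big[\xi^2e^{t|\xi|}\big]\le e^{\sqrt3\,t+t^2/2}\le e^{2t}\le K^2.$$

So $G/K$ satisfies (2) with constant $K^2$. Fix any $\mu$, and let $v=v_\mu(V)=v_\mu(G)$. Lemma 8 gives $v/(2K^6)\le J_\mu(G/K)\le v/2$. By (6) and Lemma 8 applied to $V$,

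$$J_\mu(K^{-3}G)\ \le\ \frac v{2K^2}\ \le\ J_\mu(V)\ \le\ \frac{Kv}2\ \le\ J_\mu(K^6G). \tag{8}$$

In $\widehat\Psi(n,n)=\ln\mathbf E_\pi\exp\sum_iV_f(z_i)$, replace the $n$ fields one at a time by independent copies of $K^6G$. Let $X$ be the field being replaced and $S$ the sum of the others. Then

$$\ln\mathbf E_\pi e^{S+X}=\ln\mathbf E_\pi e^S+\ln\mathbf E_\mu e^X,$$

where $\mu\propto e^S\pi$ is independent of $X$. These terms are integrable by induction, because $\mathbf E|\ln\mathbf E_\mu e^X|$ is bounded uniformly in $\mu$ for both kinds of field.

By (8), applied conditionally on $S$, no replacement decreases the expectation. The final sum has the law of $K^6\sqrt n\,G$, which proves the upper bound. Replacing by $K^{-3}G$ proves the lower bound. ∎

**Lemma 10.** *With $R=\ln K$, we have $\omega(\beta)\le\phi(\beta)\le\omega((1+\varepsilon)\beta)+C_\varepsilon(1+\beta R)$ for all $\beta>0$.*

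*Proof.* Subtracting from $G$ its value at a fixed predictor changes neither $\phi$ nor $w_N$. We may thus assume that all values and increments of $G$ have variance at most $R^2$. Put $Q=\mathbf E_\pi e^{\beta G}$ and $M_N=\max_{j\le N}G_{f_j}$. Jensen's inequality gives $\beta\,\mathbf E[M_N|G]\le\ln(NQ)$, which proves the lower bound.

*Step 1: from the integral to a search.* Let $S=\sup_{j\ge1}(\beta G_{f_j}-\ln j)$. For $t\ge0$, the variable $Y=e^{\beta G_f+t}/Q$ has $\pi$-mean $e^t$, so $\sum_{j\ge1}\pi(Y>j)\ge e^t-1\ge t$. Hence

$$\Pr(S\le\ln Q-t\mid G)=\prod_{j\ge1}\big(1-\pi(Y>j)\big)\le e^{-t}.$$

Integrating over $t$ gives $\phi(\beta)\le1+\mathbf ES$.

*Step 2: $\operatorname{Var}M_N\le2R^2$ for $N\ge2$.* Given the draws, $M_N$ has variance at most $R^2$. Let $H$ be its conditional mean, and let $H^{(j)}$ be the same quantity with draw $j$ removed. Let $p_j$ be the conditional probability that $j$ is the unique maximizer.

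Removing $j$ changes the maximum only on that event, and then by at most $|G_{f_j}-G_{f_{j'}}|$, for any fixed $j'\ne j$. By Cauchy–Schwarz, $0\le H-H^{(j)}\le R\sqrt{p_j}$. As $\sum_jp_j\le1$, Efron–Stein gives $\operatorname{Var}H\le R^2$.

*Step 3: peeling.* Let $q=\sqrt{1+\varepsilon}$ and $u=1+\beta R$. For $i\ge0$, put $k_i=uq^i$ and $N_i=\lfloor e^{k_i}\rfloor$. If $i$ is the first index with $j\le N_i$, then $\ln j\ge k_i/q-u$. Also, $\beta w_{N_i}-k_i/q^2\le\omega(q^2\beta)$. With $\gamma=q^{-1}-q^{-2}$, it follows that

$$S\le u+\omega(q^2\beta)+\sum_{i\ge0}\big(\beta(M_{N_i}-w_{N_i})-\gamma k_i\big)_+.$$

By Step 2 and the inequality $(x-a)_+\le x^2/(4a)$, the sum has expectation at most

$$\sum_{i\ge0}\frac{\beta^2R^2}{2\gamma uq^i}\le\frac{u}{2\gamma(1-1/q)}.$$

Together with Step 1, this proves the upper bound. ∎

*Proof of Theorem 2.* Apply Lemma 9 to the loss $(\lambda/n)\ell$, which has constant $\kappa$ and Gaussian process $(\lambda/n)G$. Lemma 10 then gives the two-sided bound.

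For concentration, let $X_n=n\Delta_n$, and let $X_n^{(i)}$ be the same logarithmic integral without $z_i$. For a measure $\mu$ independent of $z_i$, in the notation of Lemma 8,

$$X_n-X_n^{(i)}=\mathbf E_\mu V(z_i)+\ln\big(1+\mathbf E_\mu h(U)\big).$$

The variances of the $V_f$ are bounded, since $d\le\ln K$. Using $\ln^2(1+y)\le y$ and (7), the difference above has second moment at most a constant $C$. Efron–Stein gives $\operatorname{Var}X_n\le Cn$.

The same second-moment bound applies to $X_{n+1}-X_n$. Thus the maximum of $|X_n-\mathbf EX_n|$ over $m^2\le n<(m+1)^2$ has $L^2$ norm $O(m)$. After division by $m^2$, its second moment is summable in $m$. This proves almost sure convergence. ∎

### A.3 Proof of Theorem 6

**Checking (2).** For two predictors, let $h=f-f'$ and $g=(f+f')/2-f^*$. The functions $|h|$, $|g|$ and $|hg|=\frac12|(f-f^*)^2-(f'-f^*)^2|$ are all at most $2$. We have

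$$\sigma^2W=\tau\xi h-(hg-\mathbf E\,hg),\qquad \sigma^4d(f,f')^2=\tau^2\|h\|^2+\operatorname{Var}(hg).$$

Hence $\tau^2\|h\|^2\le\sigma^4d^2\le(\tau^2+4)\|h\|^2$. In particular, being sieved for $d$ and for $\|\cdot\|$ are the same property.

Next, $|W|\le H:=(2\tau|\xi|+4)/\sigma^2$. In the expansion of $\mathbf E[W^2e^H]$, the cross term vanishes by symmetry of $\xi$. Also, $\mathbf Ee^H\le\mathbf E[\xi^2e^H]$, because $\xi^2$ and $e^H$ both increase with $|\xi|$. So (2) holds with

$$K=\mathbf E\Big[\xi^2\exp\frac{2\tau|\xi|+4}{\sigma^2}\Big].$$

As $\tau\to\infty$, $K\to1$ uniformly over $\sigma^2\ge\varepsilon\tau^2/2$. Corollary 3 and Sudakov–Fernique give

$$\frac{K^{-6}\tau^2}{2\sigma^4}\,s_2^2(\pi_r)\ \le\ \Gamma(\pi_r)\ \le\ \frac{K^{12}(\tau^2+4)}{2\sigma^4}\,\vartheta r^2. \tag{9}$$

With $L^*=L(f^*)$, the risk is $L(f)=L^*+\|f-f^*\|^2/(2\sigma^2)$. Jensen's inequality under $\pi_r$ and the strong law of large numbers, with $r\to0$, give

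$$\liminf_n\tfrac1n\ln Z\ge-L^*\quad\text{almost surely}. \tag{10}$$

**Consistency.** Suppose that

$$K^{12}(\tau^2+4)\,\vartheta<\sigma^2. \tag{11}$$

Choose $q>1$ such that (11) remains true when its left side is multiplied by $q^2$. By (9), for each $r>0$, almost surely,

$$\limsup_n\frac1n\ln\int_{B_{qr}\setminus B_r}e^{-n\hat L}\,d\pi\ \le\ -L^*-\frac{r^2}{2\sigma^2}+\Gamma(\pi_{qr})\ <\ -L^*.$$

By (10), the posterior mass of this shell tends to zero. Finitely many shells cover the complement of any $B_r$, and $\|f-f^*\|\le2$, so the posterior is consistent. Since $\vartheta\le1$, condition (11) holds whenever $\sigma^2\ge(\vartheta+\varepsilon)\tau^2$ and $\tau\ge\tau_0(\varepsilon)$.

**Inconsistency.** Suppose that, for some $r>0$,

$$\sigma^2\,\Gamma(\pi_r)>r^2/2, \tag{12}$$

and let $\gamma=\Gamma(\pi_r)-r^2/(2\sigma^2)>0$. Restricting the integral to $B_r$ gives

$$\tfrac1n\ln Z\ge\tfrac1n\ln\pi(B_r)-L^*-\frac{r^2}{2\sigma^2}+\Delta_n(\pi_r).$$

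Along a subsequence on which $\mathbf E\Delta_n(\pi_r)\to\Gamma(\pi_r)$, the right side tends almost surely to $-L^*+\gamma$. By (9), some $r_0>0$ has $\Gamma(\pi_{r_0})<\gamma$. Then, almost surely,

$$\limsup_n\frac1n\ln\int_{B_{r_0}}e^{-n\hat L}\,d\pi\le-L^*+\Gamma(\pi_{r_0})<-L^*+\gamma.$$

Thus $\rho^*(B_{r_0})\to0$ along that subsequence.

It remains to verify (12) when $\sigma^2\le(\vartheta-\varepsilon)\tau^2$, which forces $\vartheta>\varepsilon$. First consider the larger variance $\bar\sigma^2=(\vartheta-\varepsilon/2)\tau^2$. For $\tau\ge\tau_0(\varepsilon)$, its constant $K$ satisfies $K^{-6}\vartheta\tau^2>\bar\sigma^2$. The lower bound in (9) then gives (12) at $\bar\sigma$, for some $r$. Now $\sigma^2V_f$ does not depend on $\sigma$, so (6) shows that $\sigma^2\Gamma(\pi_r)$ is nonincreasing in $\sigma$. Hence (12) holds at $\sigma$ too.

**All noise levels.** If $\pi$ is sieved, so is every $\pi_r$. Theorem 4 and the equivalence of the two metrics give $\vartheta=0$, and (11) holds for all $\sigma$ and $\tau$. If $\pi$ is not sieved, then $\vartheta\ge s_2^2(\pi)/4>0$, since $B_2$ contains every predictor. Taking $\varepsilon=\vartheta/2$ gives inconsistency for each fixed $\sigma$ and all large $\tau$. ∎

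### A.4 Proof of Corollary 7

By Theorems 4 and 6, it suffices to show that the prior is sieved exactly when $\pi_0(k)^{1/k}\to0$.

The predictors of dimension at most $k$ form a class of pseudo-dimension at most $k$, bounded by one. Such a class is covered by $C_r^k$ balls of $L^2$ radius $r$, where $C_r$ depends only on $r$ [15]. Thus $T_r(m)\le\sum_{j>k}\pi_0(j)$ whenever $m\ge C_r^k$. If $\pi_0(k)^{1/k}\to0$, this tail decays faster than every exponential in $k$, and the prior is sieved.

Otherwise, $\pi_0(k)\ge e^{-Ck}$ for some $C$ and infinitely many $k$. Let $a(t)=\mathbf E[\xi\tanh(t\xi)]$, which is positive and increasing for $t>0$. Writing $\mathbf u=\mathbf w/\|\mathbf w\|$, the coefficients of $f_{\mathbf w}$ on the orthonormal functions $x_1,\dots,x_k$ form the vector $a(\|\mathbf w\|)\mathbf u$. For $\|\mathbf w\|,\|\mathbf w'\|\ge1$, Bessel's inequality gives

$$\|f_{\mathbf w}-f_{\mathbf w'}\|\ \ge\ \big\|a(\|\mathbf w\|)\mathbf u-a(\|\mathbf w'\|)\mathbf u'\big\|\ \ge\ a(1)\,\|\mathbf u-\mathbf u'\|.$$

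Take $r=a(1)/4$. Within one ball of radius $r$, the weights of norm at least one have directions in a cap $\{\mathbf u\cdot\mathbf u_0\ge7/8\}$. This cap has uniform probability at most $e^{-k(7/8)^2/2}\le e^{-k/3}$.

For large $k$, $\Pr(\|\mathbf w\|\ge1\mid k)\ge\frac12$. So any $m=\lfloor e^{k/3}/4\rfloor$ balls miss a conditional mass of at least $\frac14$, and $T_r(m)\ge e^{-Ck}/4$. This is at least a fixed negative power of $m$ for infinitely many $m$, so the prior is not sieved. ∎
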